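# Prediction Sets with Certified Gaps using Conditional Histograms

Claude

*Autonomous unpublished manuscript*

## Abstract

Prediction sets can be much shorter than intervals, but their gaps may be artifacts of the fitted model. This paper studies when gaps can be certified to reflect true multi-modality of the conditional distribution, and at what cost.

With one response per subject and atomless features they cannot: a distribution-free guarantee essentially forces intervals. With two conditionally independent responses on $n$ hold-out subjects they can. For i.i.d. data, a bounded response and any black-box histogram model, our method has finite-sample marginal coverage and reports at most $\delta$ spurious gaps on average. With high probability, it matches the shortest conditionally valid union of $k$ intervals up to a coverage slack of order $\sqrt{k/\delta}\,\{\eta+(k/n)^{1/4}\}$, where $\eta$ is the unknown root chi-square error of the model. For $\delta\le 1/12$ and sufficiently fine bins, this slack is optimal in all four parameters.

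Replicates can be replaced by a known Hölder bound of order $\beta\le1$, if the $p$ features have a density bounded above and below. For fixed $k$ and $\delta\le1/12$, the optimal slack under an exact model is then of order $n^{-2\beta/(4\beta+p)}$.

## 1 Introduction

### 1.1 Problem statement and motivation

We wish to predict a bounded response, rescaled so that $Y\in[0,1)$, from features $X$. We have i.i.d. data and a black-box estimate of $P_x$, the law of $Y$ given $X=x$. Sesia and Romano [1] ask three things of a prediction $\hat C(X)$ for a new point $(X,Y)$. It should have marginal coverage,
$$\mathbb P[Y\in\hat C(X)]\ge1-\alpha, \tag{1}$$
its conditional coverage $P_X(\hat C(X))$ should not fall much below $1-\alpha$, and its length $|\hat C(X)|$ should be small. Their conformal histogram regression (CHR) meets these goals among intervals, given a consistent model and regular unimodal conditional laws.

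They decline to output sets with gaps. One of their reasons is that a physician who receives such a set cannot tell real multi-modality from overfitting. The restriction can be costly. If $P_x$ is uniform on $[0,w)\cup[1-w,1)$ and $\alpha<1/2$, every valid interval has length at least $1-2w$, whereas two intervals of total length $2w$ suffice.

We turn this objection into a fourth requirement. Throughout, prediction sets are finite unions of intervals. The *pieces* of a set are its connected components, and its *gaps* are the intervals between consecutive pieces.

**Definition 1.** A gap $G$ between pieces $I$ and $I'$ is *real* for a distribution $Q$ if there are intervals $A\subseteq I$, $B\subseteq G$ and $A'\subseteq I'$ of positive length with
$$\frac{Q(B)}{|B|}<\min\left\{\frac{Q(A)}{|A|},\frac{Q(A')}{|A'|}\right\}.$$
Otherwise it is *spurious*. We write $N(S,Q)$ for the number of spurious gaps of $S$.

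If $Q$ has a unimodal density or is a point mass, every gap is spurious. If no gap is spurious, $Q$ has at least as many modes as $S$ has pieces. For a given $\delta\in(0,1]$, we require
$$\mathbb E\big[N(\hat C(X),P_X)\big]\le\delta. \tag{2}$$
All reported gaps are then real with probability at least $1-\delta$. This is a statement about the true conditional law of the test subject, and we want it to hold however poor the black box may be.

### 1.2 Preview of certified histogram regression

Our method keeps a gap only if the fitted histogram shows it with contrast at least $t$. It chooses $t$ by an *audit*, which estimates the model's error on the few intervals that testify to each gap. The audit needs two responses drawn from the same, or nearly the same, conditional law. If no contrast below one passes the audit, the method returns intervals.

The results cover three sampling schemes.

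1. **One response per subject.** If (2) holds for all distributions and $X$ is atomless, the output is an interval with probability at least $1-\delta$. Asymptotics do not help. Every method that converges to the shortest prediction set on a simple class of distributions keeps reporting gaps on some unimodal distribution (Theorem 3). In this setting the choice made in [1] is forced.

2. **Two responses on $n$ hold-out subjects.** Both (1) and (2) hold for every distribution and every model (Theorem 1). With a consistent model, the length converges to that of the shortest measurable set with conditional coverage (Corollary 2). The worst-case price of certification is determined up to constants (Corollary 1 and Theorem 4).

3. **One response and known smoothness in $x$.** If the feature density is bounded above and below, close neighbors can stand in for replicates. The price is of order $n^{-2\beta/(4\beta+p)}$ (Corollary 1 and Theorem 5), which is smaller than the usual estimation rate $n^{-\beta/(2\beta+p)}$.

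### 1.3 Related work

Conformal sets [2] with several pieces are usually built from estimated densities [3, 4]. The closest efficiency result is that of Gao, Shan, Srinivas and Vijayaraghavan [5], who compete with unions of $k$ intervals when the estimated conditional distribution is accurate. We follow them in measuring excess length by a slack in the coverage level. Ohn [6] develops minimax theory for the coverage and shape of highest-density sets, and [7] controls the fragmentation of ordinal sets. To our knowledge, no earlier prediction method guarantees (2).

For a single distribution, multi-modality can be certified without assumptions [8, 9, 10], and simultaneous guarantees cost only logarithmic factors. In regression we find that the cost is polynomial in $k$ and $1/\delta$. Asymptotic inference for conditional modes under smoothness is studied in [11]. Our pruning argument draws on excess mass [12] and on the pruning of cluster trees [13].

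The value of repeated features for distribution-free inference was shown by Lee and Barber [14] and by Lee, Barber and Willett [15]. Johnson et al. [16] use pairs of responses to bound the error of a predicted probability. The product of residuals in our audit comes from this line of work, and its weights resemble the flattening device of [17]. We calibrate coverage in the manner of [18]. The lower bounds use the resampling argument of [19], a diagonal construction in the style of [20], and Ingster's mixture method [21]. Our contributions are the reduction from certifying gaps to an audit, at an optimal cost in length, and the matching limits.

## 2 Methods

The method has three components: a family of sets with pronounced gaps, an audit of the model on those sets, and a calibration step.

### 2.1 Conditional histograms and resolved sets

Divide $[0,1)$ into $m$ equal bins. A black box, trained on separate data and henceforth fixed, returns a histogram $\hat P_x$ on these bins for each $x$. In Sections 2 and 3, intervals are unions of consecutive bins.

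Fix $k\ge2$, the largest number of pieces allowed. For a distribution $Q$, let $d_Q(W)=Q(W)+1/k$. Given a *contrast* $t>0$, assign to each piece $I$ and each gap $G$ of a set the heights
$$h(I)=\max_{A\subseteq I}\frac{Q(A)-t\,d_Q(A)}{|A|},\qquad h(G)=\min_{B\subseteq G}\frac{Q(B)+t\,d_Q(B)}{|B|}, \tag{3}$$
where $A$ and $B$ range over nonempty intervals. Thus $h(I)$ understates the peak of $Q$ in the piece, and $h(G)$ overstates its trough in the gap.

A set is *$t$-resolved for $Q$* if $h(I)\ge h(G)$ whenever $I$ and $G$ are adjacent. The condition becomes stricter as $t$ grows. Intervals always satisfy it. For $t\ge1$ no set with a gap does, because then $h(I)<0<h(G)$.

Let $\Lambda_k(Q,\tau)$ be the least length of a set with at most $k$ pieces and $Q$-mass at least $\tau$. Let $\Lambda_k^t(Q,\tau)$ be the same minimum over $t$-resolved sets. Both are infinite if $\tau>1$. The discretized oracle of [1] has length $\Lambda_1(P_x,1-\alpha)$.

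**Proposition 1 (Pruning).** *For every $Q$ and all $t,\tau>0$,*
$$\Lambda_k^t(Q,\tau)\le\min\{\Lambda_1(Q,\tau),\ \Lambda_k(Q,\tau+5t)\}.$$

Closing one faint gap can cost mass of order $t$, so closing them one at a time only bounds the loss by a multiple of $kt$. Proposition 1 removes the factor $k$, with no condition on the shape of $Q$. This is needed for the optimal rate. All proofs are in the Supplementary Material.

For $\tau\le1$, let $S_{t,\tau}(x)$ be a set attaining $\Lambda_k^t(\hat P_x,\tau)$. Ties are broken by a fixed rule, here and below. The constraints involve only neighboring pieces, so dynamic programming finds this set in time polynomial in $m$ and $k$. The state records the last piece and the numbers of pieces and bins used.

### 2.2 Auditing the histograms

Suppose $S(x)$ has at most $k$ pieces and is $t$-resolved for $\hat P_x$. Its *witnesses* are the optimizers in (3), one for each piece and each gap. They are disjoint, and there are fewer than $2k$ of them. A set without gaps has no witnesses.

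Let $v_x(y)$ be the vector with one coordinate for each witness $W$, equal to
$$\frac{\mathbb 1[y\in W]-\hat P_x(W)}{\sqrt{\hat P_x(W)+1/k}}.$$
Define
$$D(x)=\Big\|\int v_x\,dP_x\Big\|^2=\sum_W\frac{(P_x(W)-\hat P_x(W))^2}{\hat P_x(W)+1/k},\qquad \bar D=\mathbb E[D(X)].$$

A gap can be spurious only if the model errs on a witness, so we need an estimate of $\bar D$. Let $n\ge2$. An *audit with precision $(a_0,\Gamma)$*, where $a_0\ge1/n$ and $\Gamma\ge1$, is a statistic $\hat D$ such that, for every fixed choice of witnesses as functions of $x$,
$$\bar D-a_0\le\mathbb E[\hat D]\le\Gamma(\bar D+a_0),\qquad \operatorname{Var}(\hat D)\le a_0(a_0+\bar D). \tag{4}$$

**Design R (replicates).** We observe $n$ i.i.d. triples $(X_i,Y_i,Y_i')$. Given $X_i$, the two responses are independent draws from $P_{X_i}$. Set
$$\hat D=\frac1n\sum_{i=1}^n\langle v_{X_i}(Y_i),v_{X_i}(Y_i')\rangle .$$
In this design the method uses $X$ only through $\hat P_X$. Hence $X$ may include unobserved traits shared by the two measurements, in which case $P_X$ is the subject's individual response distribution.

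**Design S (strata).** We observe $n$ i.i.d. pairs $(X_i,Y_i)$. The feature space is divided into $M$ strata, each of probability between $1/(RM)$ and $R/M$. Within a stratum, any two conditional laws are at total variation distance at most $\omega$. The numbers $R$ and $\omega$ are known. Writing $x\sim x'$ for points in the same stratum, set
$$\hat D=\frac{2RM}{n(n-1)}\sum_{i\ne j}\mathbb 1[X_i\sim X_j]\,\langle v_{X_i}(Y_i),v_{X_i}(Y_j)\rangle .$$

**Proposition 2.** *Condition (4) holds in Design R, for every distribution, with $a_0=\sqrt{k/n}+8k/n$ and $\Gamma=1$. It holds in Design S with $a_0=64kR^4(\sqrt M/n+\omega^2)$ and $\Gamma=3R^2$.*

### 2.3 Calibrating the level and the contrast

The sets $S_{t,\tau}$ need not be nested in $\tau$. We therefore calibrate the level with a small margin instead of by ranks.

**Algorithm 1: Certified histogram regression**

*Input:* the model $\hat P$; parameters $\alpha,\delta,k$; a calibration sample of $n$ i.i.d. observations; an independent audit sample and its value of $a_0$.

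1. Set $e_n=3\sqrt{(\log n)/n}$ and $t_0=5\sqrt{ka_0/\delta}$. Let $\mathcal T$ consist of $1$ and all numbers $2^jt_0<1$ with $j=0,1,\dots$
2. For each $t\in\mathcal T$, find the smallest $\tau\in\{1-\alpha,\,1-\alpha+1/n,\dots\}\cap[0,1]$ such that $S_{t,\tau}$ covers at least a fraction $1-\alpha+e_n$ of the calibration sample. Set $S_t=S_{t,\tau}$. If there is no such $\tau$, set $S_t\equiv[0,1)$.
3. For each $t<1$ in $\mathcal T$, compute the audit statistic $\hat D_t$ of $S_t$. Accept $t$ if $\hat D_t\le a(t):=\delta t^2/(25k)$. Always accept $t=1$.
4. Let $\hat t$ be the smallest accepted contrast.

*Output:* $\hat C(X)=S_{\hat t}(X)$.

**Theorem 1 (Marginal coverage and real gaps).** *For any distribution and any model, the output of Algorithm 1 satisfies (1). If the audit satisfies (4), the output also satisfies (2). In particular, both guarantees are distribution-free in Design R.*

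## 3 Efficiency analysis

We measure the error of the model by
$$\chi(x)^2=\max\sum_W\frac{(P_x(W)-\hat P_x(W))^2}{\hat P_x(W)+1/k},\qquad \eta^2=\mathbb E[\chi(X)^2],$$
where the maximum is over families of at most $2k$ disjoint intervals. The algorithm does not need to know $\eta$.

By Cauchy–Schwarz, $\chi(x)^2$ is at most the divergence $\chi^2(P_x\,\|\,\hat P_x)$. Also, let $\kappa(x)$ be the largest error of the estimated distribution function at a bin edge. The absolute errors on disjoint intervals are each at most $2\kappa(x)$ and sum to at most $2$, so
$$\chi(x)^2\le4k\,\kappa(x). \tag{5}$$

**Theorem 2 (Conditional coverage and oracle length).** *Suppose the audit satisfies (4). For $\gamma\in(0,1)$, let*
$$\epsilon_0=\frac{4\eta}{\sqrt\gamma}+2e_n,\qquad \bar t=60\sqrt{\frac{\Gamma k(\eta^2+a_0)}{\delta\gamma}}.$$
*With probability at least $1-\gamma-1/n$ over the data and $X$, both of the following hold.*

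*(i) $P_X(\hat C(X))\ge1-\alpha-\epsilon_0$.*

*(ii) $|\hat C(X)|\le\Lambda_k^{\bar t}(P_X,1-\alpha+\epsilon_0)$, and consequently*
$$|\hat C(X)|\le\min\{\Lambda_1(P_X,1-\alpha+\epsilon_0),\ \Lambda_k(P_X,1-\alpha+\epsilon_0+5\bar t)\}.$$

The method thus competes with an oracle that may use any gap of contrast $\bar t$. The term $5\bar t$ is paid only for fainter gaps. It does not appear in the comparison with the interval oracle.

Call a set $S$ *$\epsilon$-accurate for $Q$* if $Q(S)\ge1-\alpha-\epsilon$ and $|S|\le\Lambda_k(Q,1-\alpha+\epsilon)$. For $\beta\in(0,1]$, $L>0$ and $R\ge1$, let $\mathcal H$ be the class of distributions such that $X$ has a density between $1/R$ and $R$ on $[0,1]^p$ and $\mathrm{TV}(P_x,P_{x'})\le L\|x-x'\|_\infty^\beta$.

**Corollary 1.** *With probability at least $1-\gamma-1/n$, the output is $\epsilon$-accurate for $P_X$, with $\epsilon$ as follows.*

*(a) In Design R, for every distribution and a universal constant $C$,*
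$$\epsilon=C\sqrt{\frac{k}{\delta\gamma}}\,\Big\{\eta+\Big(\frac kn\Big)^{1/4}\Big\}.$$

*(b) In Design S, for distributions in $\mathcal H$, with cubic strata of side $1/\lceil n^{2/(4\beta+p)}\rceil$,*
$$\epsilon=C'\{\eta+n^{-2\beta/(4\beta+p)}\},$$
*where $C'$ depends only on $k,\delta,\gamma,\beta,L,R,p$.*

The limit on the number of pieces can be lifted asymptotically. Let $\Lambda^*(Q)$ be the infimum of the Lebesgue measures of Borel sets with $Q$-mass at least $1-\alpha$. A sequence of methods is *consistent* for a distribution if, for every $\epsilon>0$,
$$\mathbb P\big[P_X(\hat C(X))\ge1-\alpha-\epsilon,\ \ |\hat C(X)|\le\Lambda^*(P_X)+\epsilon\big]\to1 .$$

**Corollary 2.** *In Design R, there is a rule for choosing $k$ from $n$ further triples such that (1) and (2) hold for every $n\ge2$, every distribution and every model. The resulting method is consistent whenever $m\to\infty$ and $\mathbb E[\kappa(X)]\to0$ as $n\to\infty$.*

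For $X\in\mathbb R^p$, nearest-neighbor estimates of $P_X([0,y))$ converge in mean for each $y$ and every distribution [22]. If the conditional laws are atomless, monotonicity makes the convergence uniform in $y$. A single method therefore has certified gaps and is consistent for all such distributions.

## 4 Lower bounds

The results of this section apply to arbitrary, possibly randomized, methods.

### 4.1 One response per subject

**Theorem 3.** *Consider methods based on $n$ i.i.d. observations $(X_i,Y_i)$.*

*(i) Suppose the probability of reporting a spurious gap is at most $\delta$ for every distribution. Then the probability of reporting any gap is at most $\delta$ for every distribution with atomless $X$.*

*(ii) Suppose a sequence of methods is consistent whenever $X$ is uniform on $[0,1)$ and the conditional density lies in $[1/2,2]$ and is piecewise constant in $x$. For every $\gamma\in(0,1)$, there is a distribution with uniform $X$ whose conditional densities are all continuous, unimodal and between $1/2$ and $2$, and for which*
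$$\limsup_{n\to\infty}\mathbb P[\hat C_n(X)\text{ has a gap}]\ge1-\gamma .$$

Every gap in part (ii) is spurious. Thus Corollary 2 has no analogue without replicates, even if (2) is required only asymptotically for each fixed distribution, with any $\delta<1$.

### 4.2 The price of certification

**Theorem 4 (Optimality with replicates).** *There is $c_\alpha>0$ such that the following holds for all $k\ge2$, $\delta\le1/12$, $\eta_0\ge0$ and $n\ge1$. Let*
$$\epsilon=c_\alpha\min\Big[1,\ \sqrt{k/\delta}\,\{\eta_0+(k/n)^{1/4}\}\Big].$$
*For every sufficiently large $m$ there is a model $\hat P$ with the following property. Suppose a method uses $\hat P$, $n$ triples and any fixed number of single observations, and satisfies (2) for every distribution. Then, for some distribution with $\mathbb E[\chi^2(P_X\|\hat P_X)]\le\eta_0^2$, its output fails to be $\epsilon$-accurate with probability at least $1/5$.*

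**Theorem 5 (Optimality under smoothness).** *Let $k\ge2$ and $\delta\le1/12$. There is $c>0$, depending only on $\alpha,\beta,L,p$, such that for every $n$ and every sufficiently large $m$ there is a model $\hat P$ with the following property. Suppose a method uses $\hat P$ and $2n$ single observations, and satisfies (2) on $\mathcal H$. Then, for a distribution in $\mathcal H$ under which $\hat P$ is exact, its output fails to be $c\,n^{-2\beta/(4\beta+p)}$-accurate with probability at least $1/5$.*

Theorem 4 matches Corollary 1(a), and Theorem 5 matches Corollary 1(b) at $\eta=0$. When the model is exact, plugging it into the oracle incurs no slack. The terms involving $n$ are therefore entirely the cost of requirement (2).

## 5 Conclusions

Whether a prediction set can justify its gaps depends on how the data were collected. With single responses, atomless features and no assumptions, it cannot. A second measurement on the hold-out subjects makes certified gaps compatible with asymptotically shortest sets, and we have determined the worst-case cost.

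The contribution is theoretical, and it has limitations. We assume i.i.d. data, whereas the marginal coverage of CHR needs only exchangeability. The constants in Algorithm 1 are very conservative, and we have not run experiments. A practical version would need sharper confidence bounds for $\bar D$. Finally, we have not studied how to certify the connected components of prediction regions for vector responses.

---

# Supplementary Material

## S1 Supplementary methods

### S1.1 Pruning faint gaps

**Proof of Proposition 1.** Intervals are resolved, which gives the first bound. For the second, let $S_0$ be a nonempty set with $K\le k$ pieces. We construct a $t$-resolved set with at most $k$ pieces, the same length, and mass at least $Q(S_0)-5t$.

Call pieces and gaps *segments*. By (3), enlarging a piece cannot lower its height, and enlarging a gap cannot raise its height.

*Step 1: a decreasing family.* Rank the $2K-1$ segments of $S_0$ by increasing height. At stage $j\in\{0,\dots,2K-1\}$, call a piece *firm* if its rank exceeds $j$, and call a gap *firm* if its rank is at most $j$. The firm gaps separate the firm pieces into groups. Let $T_j$ be the union of the convex hulls of these groups.

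The sets $T_j$ decrease from the convex hull of $S_0$ to the empty set. Each piece of $T_j$ contains a firm piece, and each gap of $T_j$ contains a firm gap.

Take the first $j$ with $|T_j|<|S_0|$, and let $\lambda$ be the height of the segment of rank $j$. Only that segment changes status between stages $j-1$ and $j$. Hence exactly one piece of $T_{j-1}$ changes, in one of three ways:

- (a) it is shortened at one end;
- (b) it disappears;
- (c) it splits in two.

Restore the deleted bins one at a time until the length equals $|S_0|$. In case (a), start next to the surviving part. In cases (b) and (c), start from the left. The resulting set $S$ has at most $K$ pieces and satisfies $T_j\subseteq S\subseteq T_{j-1}$.

*Step 2: the mass of $S$.* At most one endpoint of $S$ is not an endpoint of $S_0$. So $S$ and $S_0$ differ on at most one interval in each segment of $S_0$.

Pieces of rank above $j$ lie in $T_j$. Each removed interval $A$ therefore lies in a piece of height at most $\lambda$, which gives
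$$Q(A)\le\lambda|A|+t\,d_Q(A).$$
Gaps of rank below $j$ are disjoint from $T_{j-1}$. Each added interval $B$ therefore lies in a gap of height at least $\lambda$, which gives
$$Q(B)\ge\lambda|B|-t\,d_Q(B).$$
The added and removed lengths are equal, so the terms in $\lambda$ cancel. There are fewer than $2k$ intervals and they are disjoint, so their values of $d_Q$ sum to at most $3$. Thus $Q(S)\ge Q(S_0)-3t$.

*Step 3: resolving $S$.* Call a piece *good* if its height is at least $\lambda$, and a gap *good* if its height is at most $\lambda$. A set whose segments are all good is resolved.

Every piece of $S$ contains a piece of $T_j$, except the restored piece in case (b). Every gap of $S$ contains a gap of $T_{j-1}$, except what remains of the new gap in case (c). Hence at most one segment of $S$ is not good.

If $S$ is not resolved, there are an adjacent piece $I$ and gap $G$ with $h(I)<h(G)$, and one of them is the exceptional segment. Translate $I$ across $G$ until it joins the next piece. This eliminates both $I$ and $G$, and every other segment is unchanged or enlarged. All segments are now good, and the length is unchanged.

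The translation replaces an interval $A\subseteq I$ by an interval $B\subseteq G$, both of length $\min(|I|,|G|)$. The mass lost is
$$Q(A)-Q(B)\le|A|\{h(I)-h(G)\}+t\{d_Q(A)+d_Q(B)\}\le t(1+2/k)\le2t .$$
The total loss is at most $5t$. ∎

### S1.2 Precision of the audits

**Proof of Proposition 2.** Fix $x$ and write $p_W=P_x(W)$, $\hat p_W=\hat P_x(W)$ and $d_W=\hat p_W+1/k$. Let $\mu(x)=\int v_x\,dP_x$. The witnesses are disjoint, so
$$\|v_x(y)\|^2\le\sum_W\frac{\mathbb 1[y\in W]+\hat p_W^2}{d_W}\le k+1\le2k. \tag{S1}$$
In particular, $D(x)=\|\mu(x)\|^2\le2k$.

*Design R.* Conditional independence gives $\mathbb E[\hat D]=\bar D$. Let $\Sigma$ be the covariance of $v_x(Y)$ given $X=x$. Then $0\preceq\Sigma\preceq\operatorname{diag}(p_W/d_W)$. Using $d_W^2\ge4\hat p_W/k$ and $d_W\ge1/k$,
$$\|\Sigma\|_F^2\le\sum_W\frac{p_W^2}{d_W^2}\le2\sum_W\frac{\hat p_W^2}{d_W^2}+2\sum_W\frac{(p_W-\hat p_W)^2}{d_W^2}\le\frac k2+2kD(x).$$
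Consequently,
$$\mathbb E\big[\langle v_x(Y),v_x(Y')\rangle^2\mid X=x\big]=\|\Sigma+\mu\mu^\top\|_F^2\le2\|\Sigma\|_F^2+2D(x)^2\le k+8kD(x).$$
Hence $\operatorname{Var}(\hat D)\le k/n+8k\bar D/n\le a_0(a_0+\bar D)$.

*Design S.* Let $\bar\mu(x)$ be the integral of $v_x$ against the law of $Y$ given that $X$ lies in the stratum of $x$. By (S1),
$$\|\bar\mu(x)-\mu(x)\|^2\le\sigma^2:=8k\omega^2 .$$
Let $r(x)\in[1/R,R]$ be $M$ times the probability of that stratum. Write $Z_i=(X_i,Y_i)$ and $\hat D=2RU$, where $U$ is the U-statistic with kernel
$$g(Z_1,Z_2)=M\,\mathbb 1[X_1\sim X_2]\,\langle v_{X_1}(Y_1),v_{X_1}(Y_2)\rangle .$$

We have $\mathbb E[U]=\mathbb E[r(X)\langle\mu(X),\bar\mu(X)\rangle]$ and $|\langle\mu,\bar\mu\rangle-D|\le(D+\sigma^2)/2$. Therefore
$$\bar D-R^2\sigma^2\le\mathbb E[\hat D]\le R^2(3\bar D+\sigma^2).$$
Since $R^2\sigma^2\le a_0$, the first part of (4) follows.

For the variance, note that $\mathbb E[g\mid Z_1]=r(X_1)\langle v_{X_1}(Y_1),\bar\mu(X_1)\rangle$ has second moment at most $4kR^2(\bar D+\sigma^2)$. Also, $\mathbb E[g\mid Z_2]$ equals $r(X_2)$ times the average of $\langle\mu(x),v_x(Y_2)\rangle$ over the stratum of $X_2$. By Jensen's inequality, its second moment is at most $2kR^2\bar D$. Finally, $\mathbb E[g^2]\le4k^2RM$.

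Hoeffding's variance formula gives $\operatorname{Var}(U)\le4\zeta_1/n+4\zeta_2/n^2$. Here $\zeta_2$ is the variance of the symmetrized kernel, and $\zeta_1$ is the variance of its conditional mean given one argument. Thus
$$\operatorname{Var}(\hat D)\le\frac{64kR^4(\bar D+8k\omega^2)}{n}+\frac{64k^2R^3M}{n^2}\le a_0\bar D+a_0^2 .\qquad∎$$

## S2 Theoretical analysis

### S2.1 Finite-sample analysis

**Lemma S1.** *If $S(x)$ is $t$-resolved for $\hat P_x$, then $N(S(x),P_x)\le2kD(x)/t^2$.*

**Proof.** Say that a witness *fails* if $|p_W-\hat p_W|\ge t\,d_W$. A failing witness contributes at least $t^2d_W\ge t^2/k$ to $D(x)$. So at most $kD(x)/t^2$ witnesses fail.

Let $A$ and $B$ be the witnesses of an adjacent piece $I$ and gap $G$. If neither fails, then
$$P_x(A)/|A|>h(I)\ge h(G)>P_x(B)/|B| .$$
A gap is therefore real unless its own witness or that of a neighboring piece fails. Each witness is relevant to at most two gaps. ∎

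**Proof of Theorem 1.** *Coverage.* Step 2 considers at most $n$ contrasts and at most $n$ levels. Let $\mathcal G$ be the event that, for all these pairs, the empirical and true marginal coverages of $S_{t,\tau}$ differ by at most $2e_n/3$. By Hoeffding's inequality,
$$\mathbb P[\mathcal G^c]\le2n^2n^{-8}\le1/n .$$

If $e_n>\alpha$, the output is $[0,1)$ and (1) is trivial. Otherwise, on $\mathcal G$, every $S_t$ has marginal coverage at least $1-\alpha+e_n/3\ge1-\alpha+1/n$. This holds whichever $t$ is selected. Subtracting $\mathbb P[\mathcal G^c]$ gives (1).

*Gaps.* Condition on the calibration sample, so that each $S_t$ and its value $\bar D_t$ are fixed. Call $t$ *bad* if $\bar D_t>4a(t)$. The contrast $t=1$ is not bad, because $S_1$ has no gaps. For $t=2^jt_0$ we have $a(t)=4^ja_0$.

If $t$ is bad, (4) gives $\mathbb E[\hat D_t]-a(t)\ge\bar D_t/2$ and $\operatorname{Var}(\hat D_t)\le\frac54a_0\bar D_t$. By Chebyshev's inequality, $t$ is accepted with probability at most $5a_0/\bar D_t$. Hence
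$$\mathbb E\Big[\frac{\bar D_{\hat t}}{a(\hat t)}\Big]\le4+\sum_{t\text{ bad}}\frac{\bar D_t}{a(t)}\cdot\frac{5a_0}{\bar D_t}\le4+5\sum_{j\ge0}4^{-j}<11 .$$
The test point is independent of both samples. Lemma S1 now gives
$$\mathbb E\big[N(\hat C(X),P_X)\big]\le\mathbb E\Big[\frac{2k\bar D_{\hat t}}{\hat t^{\,2}}\Big]=\frac{2\delta}{25}\,\mathbb E\Big[\frac{\bar D_{\hat t}}{a(\hat t)}\Big]\le\delta .\qquad∎$$

### S2.2 Efficiency

**Proof of Theorem 2.** For any set $S$ with at most $k$ pieces, Cauchy–Schwarz gives
$$|P_x(S)-\hat P_x(S)|\le\sqrt2\,\chi(x). \tag{S2}$$
By Markov's inequality, the event $\mathcal M=\{\chi(X)^2\le2\eta^2/\gamma\}$ has probability at least $1-\gamma/2$. The output has $\hat P_X$-mass at least $1-\alpha$, so (i) holds on $\mathcal M$.

For (ii), we may assume $\epsilon_0\le\alpha$, since the bound is otherwise infinite. We control the selected level, then the selected contrast, and finally compare with the oracle.

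*The level.* By (S2), $S_{t,\tau}$ has marginal coverage at least $\tau-\sqrt2\eta$. On $\mathcal G$, every grid level $\tau\ge1-\alpha+\sqrt2\eta+5e_n/3$ therefore passes Step 2. The grid spacing is $1/n\le e_n/3$. So for every $t$ a level is selected, and it is at most
$$\tau^*=1-\alpha+\sqrt2\eta+2e_n\le1 .$$

*The contrast.* Let $u=8\Gamma(\eta^2+a_0)/\gamma$. Let $t^*$ be the smallest $t\in\mathcal T$ with $a(t)\ge u$, or $t^*=1$ if there is none. We have $a(t_0)=a_0<u$, and consecutive contrasts differ by a factor of at most two. Hence $a(t^*)\le4u$, that is, $t^*\le10\sqrt{ku/\delta}$.

If $t^*=1$, it is accepted. Otherwise, use $\bar D_{t^*}\le\eta^2$ in (4). Given the calibration sample, the mean and standard deviation of $\hat D_{t^*}$ are both at most $\gamma u/8$. By Chebyshev's inequality, $t^*$ is rejected with probability at most $(\gamma/7)^2\le\gamma/2$.

*Comparison.* Work on $\mathcal G\cap\mathcal M\cap\{\hat t\le t^*\}$, which has probability at least $1-\gamma-1/n$. Put $Q=P_X$, $\hat Q=\hat P_X$ and $s=\sqrt k\,\chi(X)$. Since $\delta\le1\le\Gamma$ and $2(10\sqrt8+\sqrt2)<60$, we have $2(\hat t+s)\le\bar t$.

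Let $S$ attain $\Lambda_k^{\bar t}(Q,1-\alpha+\epsilon_0)$. We claim that $S$ is $\hat t$-resolved for $\hat Q$. If $\bar t\ge1$, then $S$ is an interval and the claim is immediate. Otherwise $s<1/2$, and every interval $W$ satisfies
$$|Q(W)-\hat Q(W)|\le\chi(X)\sqrt{d_{\hat Q}(W)}\le s\,d_{\hat Q}(W).$$
This gives $d_{\hat Q}(W)\le2d_Q(W)$, and so
$$|Q(W)-\hat Q(W)|+\hat t\,d_{\hat Q}(W)\le\bar t\,d_Q(W).$$
Replacing $(Q,\bar t)$ by $(\hat Q,\hat t)$ in (3) can therefore only raise the heights of pieces and lower the heights of gaps. This proves the claim.

By (S2), $\hat Q(S)\ge1-\alpha+\epsilon_0-2\eta/\sqrt\gamma\ge\tau^*$. Thus $S$ is feasible for the minimization that defines $\hat C(X)$, and $|\hat C(X)|\le|S|$. The second bound in (ii) is Proposition 1. ∎

**Proof of Corollary 1.** By Theorem 2, the output is $(\epsilon_0+5\bar t)$-accurate with the stated probability.

In Design R, if $k\le n$, then $a_0\le9\sqrt{k/n}$ and $e_n\le3n^{-1/4}$, which gives (a). If $k>n$, the stated slack exceeds one for $C\ge1$, and the claim is trivial.

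In Design S, let $\nu=\lceil n^{2/(4\beta+p)}\rceil$. Then $M=\nu^p$ and $\omega=L\nu^{-\beta}$. Both $\sqrt{a_0}$ and $e_n$ are $O(n^{-2\beta/(4\beta+p)})$, which gives (b). ∎

**Proof of Corollary 2.** Let $F_x$ and $\hat F_x$ be the true and estimated distribution functions, interpolated linearly between bin edges. Define
$$\rho=\mathbb E_X\int(F_X-\hat F_X)^2\,d\hat F_X .$$
Let $H_y$ be the distribution function of the uniform law on the bin containing $y$. Let $\hat\rho$ be the average, over the additional triples, of
$$\int(H_Y-\hat F_X)(H_{Y'}-\hat F_X)\,d\hat F_X .$$
Set $r=|\hat\rho|+n^{-1/3}$ and $k=2+\lfloor r^{-1/12}\rfloor$. Theorem 1 applies conditionally on this choice, which gives (1) and (2).

Suppose $\mathbb E[\kappa(X)]\to0$, where the expectation includes the training data. The terms of $\hat\rho$ have mean $\rho$ and absolute value at most one. Hence $\rho\le r$ with probability tending to one. Also $r\to0$ and $k\to\infty$ in probability.

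If $|F_x-\hat F_x|=z$ at some point, monotonicity gives
$$\int(F_x-\hat F_x)^2\,d\hat F_x\ge\int_0^z(z-u)^2\,du=z^3/3 .$$
By (5) and Jensen's inequality, $\eta^2\le4k(3\rho)^{1/3}$. So $k\eta^2=O(r^{1/6})$ when $\rho\le r$. Moreover, $k=O(n^{1/36})$. For every $\gamma$, the slack in Corollary 1(a) therefore tends to zero in probability.

It remains to compare the oracles. Fix $\epsilon>0$ and $x$. Take a Borel set of $P_x$-mass at least $1-\alpha$ and measure below $\Lambda^*(P_x)+\epsilon$. Adding a short interval if necessary, we may assume its mass exceeds $1-\alpha$. By outer regularity, some finite union of intervals then has mass above $1-\alpha$ and length below $\Lambda^*(P_x)+\epsilon$.

Consequently, the probability that such a union exists at $X$, with at most $k_0$ pieces and mass at least $1-\alpha+1/k_0$, tends to one as $k_0\to\infty$. Rounding it outward to bin edges adds length at most $2k_0/m$, which tends to zero. Consistency follows by letting $n\to\infty$, and then $k_0\to\infty$ and $\gamma\to0$. ∎

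### S2.3 Lower bounds

**Proof of Theorem 3.** (i) Draw $M$ observations from the given distribution. Their features are almost surely distinct. Under their empirical distribution every conditional law is a point mass, so every gap is spurious. Under that distribution the method thus reports a gap with probability at most $\delta$.

Averaged over the $M$ observations, $n+1$ draws from the empirical distribution are within total variation $(n+1)^2/M$ of $n+1$ draws from the original one. Let $M\to\infty$.

(ii) Let $Q_0$, $Q_+$ and $Q_-$ have densities $1$, $\frac12+\frac32y^2$ and $\frac12+\frac32(1-y)^2$. All three are unimodal. For $q\in(0,1)$, the mixture
$$Q^{(q)}=(1-q)Q_0+\tfrac q2(Q_++Q_-)$$
has a symmetric, strictly convex density. Its shortest set of mass $1-\alpha$ is essentially unique and has two pieces. By compactness, there is $\epsilon>0$ such that no interval has both mass at least $1-\alpha-\epsilon$ and length at most $\Lambda^*(Q^{(q)})+\epsilon$.

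We construct sample sizes $0=n_0<n_1<\cdots$ and finite unions of intervals $[0,1)=E_1\supseteq E_2\supseteq\cdots$. At stage $j$, the conditional law outside $E_j$ has already been fixed. It is piecewise constant in $x$, with values $Q_\pm$.

Put $q_j=\gamma2^{-j-1}/(1+n_{j-1})$, and provisionally use $Q^{(q_j)}$ on $E_j$. By consistency, there is $n_j>n_{j-1}$ at which the method reports a gap with probability at least $|E_j|-1/j$.

Now cut $E_j$ into short intervals. Assign them independently the laws $Q_0,Q_+,Q_-$, with probabilities $1-q_j$, $q_j/2$, $q_j/2$. If the intervals are short enough, two things hold:

- Two of the $n_j$ observations share an interval with probability at most $1/j$. So the averaged law of the data is within total variation $1/j$ of its provisional law.
- With probability at least $1-1/j$, the intervals assigned $Q_\pm$ have total length at most $2q_j$.

Hence some assignment satisfies this length bound and has gap probability at least $|E_j|-3/j$ at sample size $n_j$. Fix it, and let $E_{j+1}$ be the part assigned $Q_0$.

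The final distribution uses $Q_0$ on $\bigcap_jE_j$, so all its conditional laws lie in $\{Q_0,Q_+,Q_-\}$. It differs from the distribution chosen at stage $j$ on a set of features of measure at most
$$\sum_{i>j}2q_i\le2^{-j}/(1+n_j).$$
At sample size $n_j$, this changes the gap probability by at most $2^{-j}$. Finally, $|E_j|\ge1-\sum_i2q_i\ge1-\gamma$. The gap probability at $n_j$ is therefore at least $1-\gamma-3/j-2^{-j}$. ∎

Theorems 4 and 5 use the following family. Let $1\le J\le k/2$, $\theta\in(0,1/2]$ and $w_0=\min(\alpha,1-\alpha)$. For $m\ge4k/w_0$, choose $w\in[w_0/2,w_0]$ so that $w/(4J)$ is a multiple of $1/m$.

Divide $[0,w)$ into $J$ equal blocks, and each block into four quarters. Let $\psi$ take the values $-1,+1,-1,+1$ on the quarters of each block, and vanish on $[w,1)$. For $\xi\in[0,2]^J$, let $Q_\xi$ have density $f_\xi=1+\theta\xi_b\psi$ on block $b$, and density one on $[w,1)$. The model is $\hat P_x\equiv Q_{\mathbf 1}$, where $\mathbf 1=(1,\dots,1)$.

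Since $\psi$ integrates to zero on each block,
$$\int\frac{f_\xi f_{\xi'}}{f_{\mathbf 1}}=1+s\sum_b(\xi_b-1)(\xi_b'-1),\qquad s:=\int_{\text{block}}\frac{\theta^2}{1+\theta\psi}\le\frac{\theta^2}J. \tag{S3}$$

A set *hits* a block if it contains a point of each positive quarter and omits a point of each negative quarter. Otherwise it *misses* the block.

**Lemma S2.** *(a) $N(S,Q_\xi)$ is at least the number of blocks $b$ that are hit by $S$ and have $\xi_b=0$.*

*(b) If $1/m\le\epsilon\le\theta w_0/96$ and $S$ is $\epsilon$-accurate for $Q_\xi$, then $\sum_{b\text{ missed}}\xi_b\le J/4$.*

**Proof.** (a) A block that is hit contains points $y_1<y_2<y_3<y_4$, of which only $y_2$ and $y_4$ lie in $S$. The piece containing $y_2$ and the gap that follows it both lie inside the block. If $\xi_b=0$, the density is constant there, so this gap is spurious. Different blocks give different gaps.

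(b) Let $g=\theta w\sum_b\xi_b/(2J)\le w/2$. The positive quarters have total length $w/2$ and mass $w/2+g$. Extend the last of them into $[w,1)$ by the length $1-\alpha+\epsilon-w/2-g$, rounded up to whole bins. This length lies in $[0,1-w]$. The resulting set has $2J\le k$ pieces and mass at least $1-\alpha+\epsilon$, so
$$\Lambda_k(Q_\xi,1-\alpha+\epsilon)\le1-\alpha+2\epsilon-g .$$

The integral of $\psi$ over the part of $S$ in a block is at most $w/(2J)$. It is at most $w/(4J)$ if the block is missed. Accuracy therefore implies
$$1-\alpha-\epsilon\le Q_\xi(S)\le|S|+g-\frac{\theta w}{4J}\sum_{b\text{ missed}}\xi_b\le1-\alpha+2\epsilon-\frac{\theta w}{4J}\sum_{b\text{ missed}}\xi_b .$$
The claim follows from $3\epsilon\le\theta w/16$. ∎

**Proof of Theorem 4.** Let $J=\lfloor k/2\rfloor\ge k/3$ and $q=4\delta/J\le1/3$. Define
$$\theta_1=\min\Big\{\frac12,\frac{\eta_0}{2\sqrt q}\Big\},\qquad\theta_2=\min\Big\{\frac12,\frac1{\sqrt q}\Big(\frac J{32n}\Big)^{1/4}\Big\},\qquad\theta=\max(\theta_1,\theta_2).$$
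For $c_\alpha$ small enough, $\epsilon\le\theta w_0/96$. Take $m\ge\max(4k/w_0,1/\epsilon)$.

Let $X$ be uniform on $[0,1)$, divided into $M$ equal strata. Give each stratum the conditional law $Q_\xi$, with an independent random $\xi$. The coordinates of $\xi$ are i.i.d. and equal $0,1,2$ with probabilities $q,\,1-2q,\,q$.

As $M\to\infty$, the probability that two subjects share a stratum vanishes. The averaged experiment therefore converges in total variation to an *ideal* experiment, in which every subject, including the test subject, has an independent $\xi$.

Let $H\le J$ be the number of blocks hit by $\hat C(X)$. In the ideal experiment, the test subject's $\xi$ is independent of $\hat C(X)$. Requirement (2) and Lemma S2(a) give $q\,\mathbb E[H]\le\delta$. By Markov's inequality,
$$\mathbb P_{\rm ideal}[\text{more than }J/2\text{ blocks are missed}]\ge1/2. \tag{S4}$$

*Case $\theta=\theta_1$.* Given $\hat C(X)$, each missed block has $\xi_b\ge1$ independently, with probability $1-q\ge1/2$. So with probability at least $1/2$, at least half of the missed blocks have $\xi_b\ge1$. By (S4) and Lemma S2(b), the output is inaccurate with probability at least $1/4$ in the ideal experiment.

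By (S3), the mean of $\chi^2(Q_\xi\|Q_{\mathbf 1})$ is at most $2q\theta^2\le\eta_0^2/2$. By the law of large numbers, its average over the strata is at most $\eta_0^2$ with probability tending to one. For large $M$, some assignment of laws to strata therefore satisfies the error bound and makes the output inaccurate with probability at least $1/5$.

*Case $\theta=\theta_2$.* Compare the ideal experiment with the distribution $P_x\equiv Q_{\mathbf 1}$, under which the model is exact. Single observations have the same law in both.

By (S3), the chi-square divergence between the two laws of one triple is
$$\mathbb E_{\xi,\xi'}\Big[\Big(1+s\sum_b(\xi_b-1)(\xi'_b-1)\Big)^2\Big]-1=4q^2Js^2\le\frac{4q^2\theta^4}{J}\le\frac1{8n},$$
where $\xi$ and $\xi'$ are independent. The two laws of the data are thus within total variation $\frac12\sqrt{e^{1/8}-1}<1/5$.

By (S4), under $P_x\equiv Q_{\mathbf 1}$ more than $J/2$ blocks are missed with probability at least $3/10$. By Lemma S2(b), the output is then inaccurate. ∎

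**Proof of Theorem 5.** Take $J=1$ and let $X$ be uniform on $[0,1]^p$. Put $\nu=\lceil n^{2/(4\beta+p)}\rceil$, $M=\nu^p$ and $\theta=c_1\nu^{-\beta}$.

Divide the feature space into $M$ cubes. Let $\phi:[0,1]^p\to[0,1]$ vanish on their boundaries and equal one on a concentric *core* occupying half of each cube. We can take its Lipschitz constant to be at most $C_p\nu$. For signs $z\in\{-1,1\}^M$, set $P_x=Q_{1+z_i\phi(x)}$ on cube $i$.

We have $\mathrm{TV}(Q_\xi,Q_{\xi'})\le\theta|\xi-\xi'|$. So for $c_1$ small enough, depending on $L$ and $p$, all these distributions belong to $\mathcal H$. We also require $c_1^2\le1/20$, which gives $2n\theta^2/\sqrt M\le1/10$.

Let $\mathbb P_0$ be the law of the data when $P_x\equiv Q_{\mathbf 1}$. Let $\mathbb P_i$ be its law when $z_i=-1$ and the other signs are independent and uniform. Put $s'=s\int_{\rm cube}\phi^2\le\theta^2/M$. By (S3), for two independent sign vectors $z,z'$ of this kind,
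$$1+\chi^2(\mathbb P_i\|\mathbb P_0)=\mathbb E\Big[\Big(1+s'\sum_lz_lz_l'\Big)^{2n}\Big]\le\exp\Big\{2ns'+\frac{M(2ns')^2}2\Big\}\le e^{0.105}.$$
Hence $\mathrm{TV}(\mathbb P_i,\mathbb P_0)<1/5$ for every $i$.

If $z_i=-1$ and $x$ lies in the core of cube $i$, then $P_x$ is uniform. By Lemma S2(a), hitting the block then produces a spurious gap. Averaging (2) over uniform signs gives
$$\delta\ge\frac12\sum_i\int_{{\rm core}_i}\mathbb P_i[\hat C(x)\text{ hits}]\,dx\ge\frac12\int_{\rm cores}\Big(\mathbb P_0[\hat C(x)\text{ hits}]-\frac15\Big)dx .$$

The cores have total volume $1/2$. So under $P_x\equiv Q_{\mathbf 1}$, the block is missed with probability at least $\frac12-2\delta-\frac1{10}>\frac15$. For large $m$, Lemma S2(b) shows that the output then fails to be $(\theta w_0/96)$-accurate. Since $\nu\le2n^{2/(4\beta+p)}$, we have $\theta w_0/96\ge c\,n^{-2\beta/(4\beta+p)}$ with $c=c_1w_0/192$. ∎
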